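# Joint Power and Admission Control Within One Link in Subexponential Time: Path-Loss Networks with Polynomial Spread and Non-Vanishing Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study joint power and admission control in a $K$-link network whose gains are a fixed power of distance in $\mathbb R^d$ and whose signal to interference plus noise ratio (SINR) targets are bounded below by a positive constant. Suppose that the input length and the spread, which is the ratio of the largest to the smallest transmitter–receiver distance, are polynomial in $K$. We give a deterministic algorithm that runs in time $\exp(K^{1-1/d}\operatorname{polylog}K)$, violates no SINR target or power budget, and supports at most one link fewer than the optimum. When it loses a link, it uses no more power than the optimum. If all targets are scaled by a common factor in $[1,2]$, it loses no link for all but an inverse-polynomial fraction of the factors. We also prove two lower bounds for path-loss exponent 4, assuming the Satisfiability Hypothesis of Stearns and Hunt. The exponent $1-1/d$ cannot be reduced for $d=2,3$. In the plane, recovering the last link on every instance raises the exponent from $1/2$ to $1$.

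**Index Terms**

Admission control, geometric separator, global optimization, multipole expansion, power control.

## I. Introduction

When interfering links cannot all reach their SINR targets, power control alone [2] has no solution to converge to, and some links must be switched off. Joint power and admission control asks for a largest set of links that can be served together and, among such sets, one of least total power.

Liu, Dai, and Luo [1] wrote this problem as an $\ell_0$-minimization and designed a fast deflation heuristic from its linear programming relaxation. They tested it on planar networks with fourth-power path loss. Its distance from the optimum could be measured only on small networks, because the optimum had to be found by enumeration.

For arbitrary gains, little better than enumeration can be expected, since any graph can be written into a gain matrix. That argument does not apply to the networks in these experiments. On the other hand, the usual methods for geometric graphs do not apply either. Every transmitter disturbs every receiver, and at minimum power every SINR constraint is tight, so no interference can be ignored.

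This paper determines the cost of approaching the global optimum in path-loss networks. Our starting point is an observation in [1]: solutions that serve almost equally many links can differ considerably in total power. We show that giving up a single link also changes the complexity of the problem.

### A. Related Work

For arbitrary gains the problem is NP-hard [3], [4]. Heuristics include gradual removal [3], linear programming deflation [1], [4], and $\ell_q$ deflation [5]. The exact methods are enumeration and branch and bound [6].

NP-hardness persists under geometric path loss [7], [8]. In that model, Kesselheim gave constant-factor approximations with unlimited power [9] and with a common power limit and individual targets [10]. Halldórsson and Tonoyan [11] approximated the weighted problem through conflict graphs. These algorithms run in polynomial time, but their guarantees allow the loss of at least a constant fraction of the optimum. We know of no earlier subexponential algorithm with a constant additive guarantee.

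Running times of the form $\exp(K^{1-1/d}\operatorname{polylog}K)$ are familiar for intersection graphs of balls, where they follow from geometric separators [12]–[14]. There, deleting the separator leaves no interaction between the two sides, which is not true here.

We borrow four tools:

- the smallest-ball separator argument, as presented by Har-Peled [15];
- far-field expansions in the style of the fast multipole method [16];
- geometric power levels, used for example in [17];
- a packing bound of a kind that is standard in the SINR literature [9], [11].

### B. Our Contribution

Assume power-law gains in $\mathbb R^d$, targets bounded below by a positive constant, and polynomial input length. Noise powers, targets, and budgets may differ from link to link.

1. For polynomial spread, we come within one link of the optimum in time $\exp(K^{1-1/d}\operatorname{polylog}K)$ (Theorem 2). This is quasi-polynomial on a line.
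2. For any spread and most common scalings of the targets, the same time suffices to find a maximum admissible set with nearly minimum power (Theorem 3).
3. For path-loss exponent 4 and under the Satisfiability Hypothesis, the exponent in the first result is optimal for $d=2,3$ (Theorem 4, which uses a small constant target). Exact solution in the plane requires exponent 1, even for polynomial spread (Theorem 5, for any fixed rational target of at least 1).

The algorithm rests on two facts. Deleting the strongest transmitter gives every other link a small margin against interference. Given such a margin, the interaction across a suitable balanced cut of an unknown $n$-link solution can be described by about $n^{1-1/d}$ integers. The length of this description is only polylogarithmic in the inverse margin, so we can enumerate all descriptions.

### C. Notations

We write $\mathcal K=\{1,\dots,K\}$ and $(x)_+=\max\{x,0\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $Q(\mathbf z,t)=\{\mathbf x:\|\mathbf x-\mathbf z\|_\infty\le t\}$. Floors of vectors are taken entrywise, and $\mathbf e_1$ is the first unit vector. Constants may depend on the fixed parameters $d$, $\alpha$, and $\gamma_0$ introduced below.

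## II. Problem Formulation

Fix a dimension $d\ge1$, a path-loss exponent $\alpha>0$, and a constant $\gamma_0>0$. Link $k$ has transmitter $\mathbf s_k\in\mathbb R^d$, receiver $\mathbf r_k\in\mathbb R^d$, noise power $\eta_k>0$, target $\gamma_k\ge\gamma_0$, and budget $p_k^{\max}>0$. No transmitter coincides with a receiver. The gains, lengths, and *spread* are

$$
g_{kj}=\|\mathbf s_j-\mathbf r_k\|^{-\alpha},\qquad \ell_k=\|\mathbf s_k-\mathbf r_k\|,\qquad
\Delta=\frac{\max_{j,k}\|\mathbf s_j-\mathbf r_k\|}{\min_{j,k}\|\mathbf s_j-\mathbf r_k\|}.
$$

An *allocation* $\mathcal A$ is a set of pairs $(k,p_k)$ with distinct links $k$ and $0<p_k\le p_k^{\max}$. It causes interference

$$
I_k(\mathcal A)=\sum_{(j,p_j)\in\mathcal A,\ j\ne k}g_{kj}p_j
$$

at receiver $k$. We say that $\mathcal A$ has *margin* $\epsilon\ge0$ if

$$
g_{kk}p_k\ge\gamma_k\big(\eta_k+(1+\epsilon)I_k(\mathcal A)\big)\quad\text{for all }(k,p_k)\in\mathcal A. \tag{1}
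$$

An allocation is *feasible* if it has margin 0, that is, if all its links meet their targets. Subsets of an allocation inherit its margin.

Let $P_\epsilon(n)$ be the least total power of an allocation with $n$ links and margin $\epsilon$, or $\infty$ if there is none. Let $M_\epsilon$ be the largest $n$ with $P_\epsilon(n)<\infty$. The two stages of the problem in [1] have the optimal values

$$
M=M_0,\qquad P^*=P_0(M).
$$

The data are rational and occupy $L\ge\max\{K,2\}$ bits. Running time counts arithmetic operations, comparisons, and evaluations of $x^{\alpha/2}$. If $\alpha$ is an even integer, all numbers we compute are rationals of length polynomial in $L+\log(1/\epsilon)$, so our bounds also hold for bit operations.

## III. A Recursive Separation Algorithm

### A. Deflation by One Link

*Lemma 1:* Deleting a link of largest power from a nonempty feasible allocation leaves an allocation with margin $1/(K\Delta^\alpha)$.

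*Proof:* Let $j$ be the deleted link of $\mathcal A$, let $\mathcal A'$ be the rest, and let $k$ be a link of $\mathcal A'$. Each of the at most $K$ terms of $I_k(\mathcal A')$ is at most $\Delta^\alpha g_{kj}p_j$. Hence

$$
I_k(\mathcal A)=I_k(\mathcal A')+g_{kj}p_j\ge\Big(1+\frac1{K\Delta^\alpha}\Big)I_k(\mathcal A').
$$

The claim follows from the feasibility of $\mathcal A$. ∎

From now on, fix a rational $\epsilon\in(0,1]$ and put $\beta=\epsilon/3$. We spend part of the margin on making the powers discrete. Since (1) gives no margin against noise, we round only the power in excess of $p_k^{\min}=\gamma_k\eta_k/g_{kk}$.

*Lemma 2:* One can list $O(L/\epsilon)$ power levels in $(0,p_k^{\max}]$ for each link $k$ so that the following holds. In any allocation with margin $\epsilon$, the powers can be lowered to listed levels while keeping margin $\beta$.

*Proof:* Put $x_k=p_k-p_k^{\min}$. Then (1) reads $x_k\ge(1+\epsilon)\gamma_kI_k(\mathcal A)/g_{kk}$. If $\mathcal A$ has one link, use $x_k=0$.

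Otherwise $2^{-O(L)}\le x_k\le2^{O(L)}$, because some other link $j$ transmits at least $p_j^{\min}$. Let $B=\lceil1/\beta\rceil$, choose the integer $e$ with $B\le2^{-e}x_k<2B$, and replace $x_k$ by $2^e\lfloor2^{-e}x_k\rfloor$. Only $O(L/\epsilon)$ values can result. Each $x_k$ falls by a factor of at most $1+\beta$, and no interference increases. Since $(1+\beta)^2\le1+\epsilon$, margin $\beta$ remains. ∎

A link together with one of its listed levels is called an *item*.

### B. Balanced Cuts

*Lemma 3:* Let $W\subset\mathbb R^d$ have diameter at most $D\ge0$. A feasible allocation has at most $h=2+2^{\alpha+1}/\gamma_0$ links of length at least $D$ with an endpoint in $W$.

*Proof:* Among such links with transmitter in $W$, let $k$ minimize $p_k$. Every other one, $j$, has $\|\mathbf s_j-\mathbf r_k\|\le2\ell_k$, so $g_{kj}p_j\ge2^{-\alpha}g_{kk}p_k$. As link $k$ meets its target, there are at most $2^\alpha/\gamma_0$ such $j$.

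Among such links with receiver in $W$, let $k$ minimize $g_{kk}p_k$. Now $\|\mathbf s_j-\mathbf r_k\|\le2\ell_j$, so $g_{kj}p_j\ge2^{-\alpha}g_{jj}p_j\ge2^{-\alpha}g_{kk}p_k$. The same bound follows. ∎

For $2\le n\le K$, put $m=\lceil n^{1/d}\rceil$ and $\nu(n)=n^{1-1/d}\log n$. A *cut of order $n$* consists of a transmitter position $\mathbf z$, a positive radius $\rho=\|\mathbf s_j-\mathbf z\|_\infty$ for some $j$, and an index $i\in\{1,\dots,m\}$. There are at most $K^3$ such cuts. With $w=\rho/m$, the two regions of the cut are

$$
\mathcal D_{\rm in}=Q(\mathbf z,\rho+(i-1)w),\qquad
\mathcal D_{\rm out}=\mathbb R^d\setminus Q(\mathbf z,\rho+iw).
$$

A link is *inner* if both its endpoints lie in $\mathcal D_{\rm in}$, *outer* if both lie in $\mathcal D_{\rm out}$, and a *border link* otherwise.

*Lemma 4:* There are constants $n_0$, $C$, and $c<1$ with the following properties.

(a) For every cut of order $n$, one can partition $\mathcal D_{\rm in}$ into $O(\nu(n))$ *pieces*. Each piece $W$ lies in a cube $Q(\mathbf z_W,t_W)$ such that $\|\mathbf y-\mathbf z_W\|\ge5d\,t_W$ for all $\mathbf y\in\mathcal D_{\rm out}$.

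(b) For every feasible allocation with $n>n_0$ links, some cut of order $n$ makes at most $cn$ of them inner, at most $cn$ outer, and at most $C\nu(n)$ border links.

The proof is in Appendix A. The border links are few enough to be guessed. It remains to describe the interference among the three parts.

### C. Interference Signatures

Put $\kappa=2^{\lceil\alpha\rceil}$ and $\tau=\beta/(4\kappa K)$.

*Lemma 5:* There is an integer $R=O(\log^d(1/\tau))$ such that, for every piece $W$, one can compute maps $\boldsymbol\phi:W\to[-\kappa,\kappa]^R$ and $\boldsymbol\psi:\mathcal D_{\rm out}\to[-\kappa,\kappa]^R$ with

$$
\frac{\|\mathbf y-\mathbf z_W\|^\alpha}{\|\mathbf y-\mathbf x\|^\alpha}\ge\frac1\kappa,\qquad
\left|\frac{\|\mathbf y-\mathbf z_W\|^\alpha}{\|\mathbf y-\mathbf x\|^\alpha}-\boldsymbol\phi(\mathbf x)^T\boldsymbol\psi(\mathbf y)\right|\le\tau
$$

for all $\mathbf x\in W$ and $\mathbf y\in\mathcal D_{\rm out}$.

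This lemma is also proved in Appendix A.

A *block* is a pair of disjoint link sets, the sources $\mathcal X$ and the victims $\mathcal Y$, together with numbers $a_j,b_k>0$ and vectors $\boldsymbol\phi_j,\boldsymbol\psi_k\in[-\kappa,\kappa]^R$ such that

$$
g_{kj}\ge\frac{a_jb_k}{\kappa},\qquad
\big|g_{kj}-a_jb_k\boldsymbol\phi_j^T\boldsymbol\psi_k\big|\le\tau a_jb_k
\qquad(j\in\mathcal X,\ k\in\mathcal Y). \tag{2}
$$

A cut and an allocation $\mathcal E$ of border links determine the following blocks.

- For each piece $W$, the sources are the inner links with transmitter in $W$, and the victims are the outer links. Take $a_j=1$, $b_k=\|\mathbf r_k-\mathbf z_W\|^{-\alpha}$, $\boldsymbol\phi_j=\boldsymbol\phi(\mathbf s_j)$, and $\boldsymbol\psi_k=\boldsymbol\psi(\mathbf r_k)$.
- For each piece $W$, the sources are the outer links, and the victims are the inner links with receiver in $W$. Take $a_j=\|\mathbf s_j-\mathbf z_W\|^{-\alpha}$, $b_k=1$, $\boldsymbol\phi_j=\boldsymbol\psi(\mathbf s_j)$, and $\boldsymbol\psi_k=\boldsymbol\phi(\mathbf r_k)$.
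- Each link $k$ of $\mathcal E$ is the only victim of two blocks, whose sources are the inner links and the outer links, respectively. Take $a_j=g_{kj}$, $b_k=1$, and $\boldsymbol\phi_j=\boldsymbol\psi_k=\mathbf e_1$.

The sources of each block lie on one side of the cut. Moreover, if $j$ is inner or outer, and $k$ is on the opposite side or in $\mathcal E$, then exactly one block has $j$ as a source and $k$ as a victim.

Let $T=\lceil4\kappa^2RK/\beta\rceil$. A *signature* of a block is a pair $(\Lambda,\mathbf U)$ with $\Lambda\ge0$ and $\mathbf U\in\mathbb Z^R$. A source item $(j,p)$ is *allowed* if $a_jp\le\Lambda$, and its *label* is then

$$
\mathbf u(j,p)=\lfloor Ta_jp\,\boldsymbol\phi_j/\Lambda\rfloor .
$$

An allocation $\mathcal B$ of source items *matches* the signature if all its items are allowed and their labels sum to $\mathbf U$. It matches *tightly* if, in addition, $\Lambda=\max_{(j,p)\in\mathcal B}a_jp$, where the empty maximum is 0. The signature alone determines the estimate

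$$
\hat I_k=b_k\Lambda\Big(\frac{\mathbf U^T\boldsymbol\psi_k}{T}+\frac{\beta}{2\kappa}\Big)_+,\qquad k\in\mathcal Y. \tag{3}
$$

*Lemma 6:* If $\mathcal B$ matches the signature, then $I_k(\mathcal B)\le\hat I_k$ for every victim $k$. If it matches tightly, then also $\hat I_k\le(1+\beta)I_k(\mathcal B)$.

*Proof:* If $\Lambda=0$, then $\mathcal B$ is empty and both quantities vanish. Otherwise, (2) and the definition of the labels give, for each $(j,p)\in\mathcal B$,

$$
\Big|g_{kj}p-\frac{b_k\Lambda}{T}\mathbf u(j,p)^T\boldsymbol\psi_k\Big|
\le b_k\Lambda\Big(\tau+\frac{R\kappa}{T}\Big)\le\frac{\beta b_k\Lambda}{2\kappa K}.
$$

Summing over at most $K$ items yields $I_k(\mathcal B)\le\hat I_k\le I_k(\mathcal B)+\beta b_k\Lambda/\kappa$. If some item has $a_jp=\Lambda$, then (2) gives $I_k(\mathcal B)\ge b_k\Lambda/\kappa$. ∎

Matching is an exact additive condition on integers. It can therefore be divided among subproblems at any depth without further error.

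### D. The Algorithm and Its Guarantees

A *task* $(\mathcal U,n,\boldsymbol\zeta,\mathbf f,\mathbf F)$ consists of a set $\mathcal U$ of items, a required size $n$, external interference values $\zeta_k\ge0$, an integer vector $\mathbf f(k,p)$ for each item, and a required sum $\mathbf F$. The last two components record the signatures chosen earlier in the recursion.

For $x\ge0$, an *$x$-solution* of the task is an allocation $\mathcal A\subseteq\mathcal U$ of size $n$ such that

$$
\sum_{(k,p)\in\mathcal A}\mathbf f(k,p)=\mathbf F,\qquad
g_{kk}p\ge\gamma_k\big(\eta_k+\zeta_k+(1+x)I_k(\mathcal A)\big)\ \ \text{for all }(k,p)\in\mathcal A. \tag{4}
$$

> **Procedure Solve$(\mathcal U,n,\boldsymbol\zeta,\mathbf f,\mathbf F)$**
>
> **Step 1.** Base case: If $n\le n_0$, return a 0-solution of least total power by enumeration, or fail if there is none.
>
> **Step 2.** Guessing: Perform Steps 3 and 4 for every choice of:
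> - a cut of order $n$;
> - an allocation $\mathcal E\subseteq\mathcal U$ of at most $C\nu(n)$ border links;
> - integers $0\le n_{\rm in},n_{\rm out}\le cn$ with $n_{\rm in}+n_{\rm out}+|\mathcal E|=n$;
> - a signature for each block, where $\Lambda$ is 0 or equals $a_jp$ for a source item $(j,p)\in\mathcal U$;
> - integer vectors with $\mathbf F_{\rm in}+\mathbf F_{\rm out}+\sum_{\mathcal E}\mathbf f=\mathbf F$.
>
> All guessed vectors have entries of absolute value at most $K(\kappa T+1)$.
>
> **Step 3.** Border test: Put $\zeta_k'=\zeta_k+I_k(\mathcal E)+\sum\hat I_k$, where the sum is over the blocks with victim $k$. Discard the guess unless $g_{kk}p\ge\gamma_k(\eta_k+\zeta'_k)$ for all $(k,p)\in\mathcal E$.
>
> **Step 4.** Recursion: The inner task has size $n_{\rm in}$ and external interference $\boldsymbol\zeta'$. Its items are the inner items of $\mathcal U$ that are allowed in every block of which they are sources. For each block with inner sources, append that block's label to $\mathbf f$ (zero for non-sources) and append its $\mathbf U$ to $\mathbf F_{\rm in}$. Form the outer task in the same way and solve both. If both succeed, record the union of their answers with $\mathcal E$.
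>
> **Step 5.** Output: Return a recorded allocation of least total power, or fail if none was recorded.

The *recursive separation algorithm* calls Solve for $n=1,2,\dots,K$, with all items, $\boldsymbol\zeta=\mathbf 0$, and no sum constraint. It stops at the first failure and returns the last allocation found, or the empty allocation if there is none.

*Theorem 1:* In the model of Section II, the algorithm with parameter $\epsilon\in(0,1]$ returns a feasible allocation with $n\ge M_\epsilon$ links and total power at most $P_\epsilon(n)$. Its running time is

$$
\exp\Big(O\big((M+1)^{1-1/d}\log^{d+4}(L/\epsilon)\big)\Big).
$$

The proof, in Appendix B, shows that every recorded allocation is feasible and that the guess describing a best allocation with margin is never discarded. Because $\epsilon$ enters the exponent only through its logarithm, the small margin of Lemma 1 is enough. This gives our main result.

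*Theorem 2:* In the model of Section II, one can find in time

$$
\exp\Big(O\big((M+1)^{1-1/d}\log^{d+4}(L\Delta)\big)\Big)
$$

a feasible allocation that either has $M$ links, or has $M-1$ links and total power at most $P^*$.

*Proof:* Let $\epsilon$ be the largest power of two not exceeding $1/(K\Delta^\alpha)$. The case $M=0$ is immediate. Otherwise, Lemma 1 applied to an optimal allocation gives $P_\epsilon(M-1)\le P^*$, and hence $M_\epsilon\ge M-1$. Now apply Theorem 1. ∎

By the balancing lemma [1, Lemma 1], the returned powers can be lowered until all their SINR constraints are tight. The result is within an additive 1 of the optimal value of the $\ell_0$ program of [1].

Theorem 2 covers the simulation model of [1], where $d=2$ and $\alpha=4$. There, a transmitter lies within distance $K^{-2}$ of another link's receiver with probability $O(K^{-4})$. Thus $\Delta=O(K^2)$ with probability $1-O(K^{-2})$.

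The next theorem shows that a link is lost only for exceptional targets. It needs no bound on the spread.

*Theorem 3:* Take a network as in Section II and $\delta\in(0,1)$. There is a finite union $\Theta\subset[1,2]$ of intervals, of total length at most $\delta$, with the following property. For every rational $\theta\in[1,2]\setminus\Theta$, the algorithm applied to the targets $\theta\gamma_k$ with a suitable $\epsilon$ supports the maximum number of links and uses at most $1+\delta$ times the optimal power. Its running time is $\exp(O(K^{1-1/d}\log^{d+4}(L/\delta)))$, where $L$ includes the encoding of $\theta$.

The proof is in Appendix C.

## IV. Lower Bounds

The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [18] states that there is no $c<1$ for which satisfiability of CNF formulas of length $N$ can be decided in time $2^{O(N^c)}$. We do not use the Exponential Time Hypothesis, which recent work reports to be false; see [19]. The two reductions below are unconditional, and SH enters only in their consequences.

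*Theorem 4:* Let $d\in\{2,3\}$ and $\alpha=4$. There is a constant $\gamma>0$ such that a CNF formula of length $N$ can be transformed in polynomial time into a network with

$$
K=O(N^{d/(d-1)}),\quad \Delta=O(K),\quad \gamma_k=\gamma,\quad \eta_k=1,\quad p_k^{\max}=2p_k^{\min},
$$

in which knowing either $M$ or $M-1$, without knowing which, decides the formula. The input length is polynomial in $K$. Hence, under SH, no algorithm comes within one link of the optimum on all these networks in time $2^{O(K^c)}$ with $c<1-1/d$.

The proof, in Appendix D, routes the edges of a graph through a grid, as in lower bounds for geometric graphs [14]. No crossing gadget is needed, because links interact only through their endpoints.

*Theorem 5:* Let $d=2$ and $\alpha=4$, and fix a rational common target $\gamma\ge1$. A CNF formula of length $N$ can be transformed in polynomial time into a network with $K=O(N)$, $\Delta=O(K^2)$, and input length polynomial in $K$, such that $M=K/2+1$ if and only if the formula is satisfiable. Hence, under SH, $M$ cannot be computed on all these networks in time $2^{O(K^c)}$ with $c<1$.

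The proof is in Appendix E. As in the fixed-power reduction of [7], two special links test a partition of numbers. With power control, every choice would normally change all the other powers. We prevent this by a mirror symmetry.

## V. Conclusions

For planar networks with fourth-power path loss, non-vanishing targets, and polynomial spread and input length, our results determine two exponents under SH. The best exponent $c$ in a running time $2^{O(K^c)}$, taken as an infimum, is $1/2$ for coming within one link of the optimum and $1$ for always attaining it. For any given network, the subexponential algorithm is exact in the number of links for most scalings of the targets.

The constants in the algorithm are large, so it is not a practical replacement for deflation heuristics. It also uses the smoothness of the path-loss law, and it does not cover independent fading of the cross gains.

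## Appendix A
## Proofs of Lemmas 4 and 5

*Lemma 4(a).* Define the depth of $\mathbf x\in\mathcal D_{\rm in}$ as $\rho+iw-\|\mathbf x-\mathbf z\|_\infty$. It lies in $[w,2mw]$ and is at most the maximum-norm distance from $\mathbf x$ to $\mathcal D_{\rm out}$.

For $0\le j\le\log_2(2m)$, let layer $j$ consist of the points with depth in $[2^jw,2^{j+1}w)$. Intersect it with a grid of half-open cubes of half-side $t=2^jw/(6d)$. The nonempty intersections are the pieces. The center of each such cube is at distance at least $2^jw-t\ge5dt$ from $\mathcal D_{\rm out}$.

The cubes that meet layer $j$ lie in a shell of volume $O(\rho^{d-1}2^jw)$. There are therefore $O((m/2^j)^{d-1})$ of them. Summing over the layers gives $O(\nu(n))$ pieces.

A piece of layer $j$ has diameter at most $2\sqrt d\,t\le2^jw$. Thus the diameter of each piece is at most its distance from $\mathcal D_{\rm out}$.

*Lemma 4(b).* Put $b=2\cdot5^d$ and $n_0=\lceil bh\rceil$. Count the $n$ transmitters of the allocation with multiplicity. Among cubes $Q(\mathbf z,\rho)$ that are centered at one of them and contain at least $n/b$ of them, choose one with least $\rho$. Lemma 3 with $D=0$ shows that $\rho>0$. By minimality, $\rho$ is the maximum-norm distance from $\mathbf z$ to a transmitter.

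Cover $Q(\mathbf z,2\rho)$ by $5^d$ cubes of side $4\rho/5$. If one of these contains a transmitter $\mathbf s$ of the allocation, it lies in $Q(\mathbf s,4\rho/5)$ and so contains fewer than $n/b$ of them. Hence, for every $i$, at most $n/2$ links are inner and at most $(1-1/b)n$ are outer. Take $c=1-1/b$.

The $m$ shells between $\mathcal D_{\rm in}$ and $\mathcal D_{\rm out}$, one for each $i$, are disjoint. Choose one that contains at most $2n/m$ endpoints. A border link with no endpoint in this shell joins some piece $W$ to $\mathcal D_{\rm out}$, so its length is at least the diameter of $W$. By Lemma 3, each piece accounts for at most $h$ such links. The number of border links is therefore at most $2n/m+O(h\nu(n))=O(\nu(n))$. ∎

*Lemma 5.* Write $\mathbf x=\mathbf z_W+t_W\boldsymbol\xi$ with $\boldsymbol\xi\in[-1,1]^d$, and let $D=\|\mathbf y-\mathbf z_W\|$. Then

$$
\|\mathbf y-\mathbf x\|^2=D^2(1+v(\boldsymbol\xi)),\qquad
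v(\boldsymbol\xi)=\frac{2t_W(\mathbf z_W-\mathbf y)^T\boldsymbol\xi+t_W^2\|\boldsymbol\xi\|^2}{D^2}.
$$

The absolute values of the coefficients of the polynomial $v$ sum to at most $2\sqrt d\,t_W/D+dt_W^2/D^2<1/2$. In particular $|v|<1/2$, and the ratio in the lemma is $(1+v)^{-\alpha/2}\ge1/\kappa$.

Expand $(1+v)^{-\alpha/2}=\sum_ic_iv^i$, where $\sum_i|c_i|u^i=(1-u)^{-\alpha/2}$ for $0\le u<1$. Truncation after $i=J$ has error at most

$$
\sum_{i>J}|c_i|2^{-i}\le(2/3)^J\sum_i|c_i|(3/4)^i=(2/3)^J2^\alpha .
$$

This is at most $\tau$ for some $J=O(\log(1/\tau))$.

The truncated series is a polynomial in $\boldsymbol\xi$ of degree at most $2J$. The absolute values of its coefficients sum to at most $\sum_i|c_i|2^{-i}=2^{\alpha/2}\le\kappa$. Let $\boldsymbol\phi(\mathbf x)$ list the monomials of degree at most $2J$, and let $\boldsymbol\psi(\mathbf y)$ list their coefficients. Then $R\le(2J+1)^d$. ∎

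## Appendix B
## Proof of Theorem 1

We prove two statements about Solve by induction on $n$. Both are clear for $n\le n_0$.

*Every returned allocation is a 0-solution.* Consider a recorded allocation $\mathcal A=\mathcal A_{\rm in}\cup\mathcal A_{\rm out}\cup\mathcal E$. Its three parts use disjoint links, its size is $n$, and its $\mathbf f$-sum is $\mathbf F$.

By induction, $\mathcal A_{\rm in}$ and $\mathcal A_{\rm out}$ satisfy the appended sum constraints, and they contain only allowed items. So in every block, the source items of $\mathcal A$ match the guessed signature. Lemma 6 gives

$$
\zeta'_k\ge\zeta_k+I_k(\mathcal E)+I_k(\mathcal A_{\rm out})
$$

for each link $k$ of $\mathcal A_{\rm in}$. Together with the inner task's inequality for $k$, this is (4) with $x=0$. The outer links are symmetric. For a link of $\mathcal E$, Lemma 6 gives $\zeta'_k\ge\zeta_k+I_k(\mathcal A)$, so the border test implies (4).

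*If $\mathcal A$ is a $\beta$-solution, Solve succeeds and uses no more power than $\mathcal A$.* Since $\boldsymbol\zeta\ge\mathbf 0$, the allocation $\mathcal A$ is feasible. Take the cut from Lemma 4(b), and let $\mathcal A_{\rm in}$, $\mathcal A_{\rm out}$, and $\mathcal E$ be the resulting parts of $\mathcal A$.

Consider the guess that uses this cut, this $\mathcal E$, and the true sizes and $\mathbf f$-sums of the two sides. In each block, let it use the signature that the source items of $\mathcal A$ match tightly. Every label entry, including the inherited entries of $\mathbf f$, has absolute value at most $\kappa T+1$. This guess is therefore among those enumerated.

For a link $k$ of $\mathcal E$, Lemma 6 gives $\zeta'_k\le\zeta_k+(1+\beta)I_k(\mathcal A)$, so the border test passes. For a link $k$ of $\mathcal A_{\rm in}$, it gives

$$
\zeta'_k+(1+\beta)I_k(\mathcal A_{\rm in})\le\zeta_k+(1+\beta)I_k(\mathcal A).
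$$

Thus $\mathcal A_{\rm in}$ is a $\beta$-solution of the inner task, with the same $\beta$. The same holds for $\mathcal A_{\rm out}$. By induction, both calls succeed with no more power than these two parts, which proves the statement.

*The top level.* Here a 0-solution is a feasible allocation. For every $n\le M_\epsilon$, Lemma 2 supplies a $\beta$-solution of total power at most $P_\epsilon(n)$. So no call with $n\le M_\epsilon$ fails, and the power bound holds for these $n$. For $n>M_\epsilon$ the power bound is vacuous.

*Running time.* Put $\lambda=\log(L/\epsilon)$ and consider a top-level call of size $n$. The number of items, the number of cuts, and the range of each guessed integer are all $2^{O(\lambda)}$. Also $R=O(\lambda^d)$. Rounding is applied only to numbers of magnitude $2^{O(\lambda)}$, so it can be done by binary search.

Each recursive call creates $O(n^{1-1/d}\lambda)$ blocks, and the recursion has depth $O(\lambda)$. Hence $\mathbf f$ always has dimension $O(n^{1-1/d}\lambda^{d+2})$. A call enumerates $\exp(O(n^{1-1/d}\lambda^{d+3}))$ guesses. For each guess it does $2^{O(\lambda)}$ work and makes at most two recursive calls.

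The whole recursion therefore takes time $\exp(O(n^{1-1/d}\lambda^{d+4}))$. A call with $n=M+1$ must fail, so no larger size is tried. ∎

## Appendix C
## Proof of Theorem 3

For $\theta\ge1$, let $M(\theta)$ and $P^*(\theta)$ be the optimal values for the targets $\theta\gamma_k$. Using the original targets, put

$$
p_-=\min_kp_k^{\min},\qquad p_+=\max\Big\{p_-,\sum_kp_k^{\max}\Big\},\qquad B=1+\ln(p_+/p_-)=O(L).
$$

Define

$$
\Phi(\theta)=B\,(K-M(\theta))+\ln\big(P^*(\theta)/p_-\big),
$$

where the logarithm is read as 0 if $M(\theta)=0$. The logarithm always lies in $[0,B-1]$. Thus $\Phi$ is nondecreasing, takes values in $[0,(K+1)B]$, and increases by at least 1 whenever $M(\theta)$ drops.

Choose an integer $N\ge4(K+1)B/\delta^2$ with $N=O(KL/\delta^2)$. Put $\epsilon=1/(2N)$ and $\theta_i=1+i/N$. Let $\Theta$ be the union of the intervals $[\theta_i,\theta_{i+1}]$, $0\le i<N$, for which $\Phi(\theta_{i+2})-\Phi(\theta_i)>\delta/2$. These differences sum to at most $2(K+1)B$ over all $i$. So at most $\delta N$ intervals are included, and $\Theta$ has length at most $\delta$.

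Let $\theta\notin\Theta$ lie in $[\theta_i,\theta_{i+1}]$, and put $\theta'=(1+\epsilon)\theta\le\theta_{i+2}$. Then $\Phi(\theta')-\Phi(\theta)\le\delta/2<1$, which gives

$$
M(\theta')=M(\theta),\qquad P^*(\theta')\le e^{\delta/2}P^*(\theta)\le(1+\delta)P^*(\theta).
$$

An optimal allocation for $\theta'$ has margin $\epsilon$ for the targets $\theta\gamma_k$. Theorem 1 completes the proof. ∎

## Appendix D
## Proof of Theorem 4

*A graph of bounded degree.* Split long clauses, and replace the occurrences of each variable by copies tied together by a cycle of implications. This gives an equisatisfiable formula with $O(N)$ clauses of at most three literals, in which each variable occurs at most three times.

Take one vertex per literal occurrence, and join occurrences that share a clause or are complementary. This graph has maximum degree at most 4, and its independence number decides the formula. Let $G$ consist of two disjoint copies of it, with $n=O(N)$ vertices in all. The independence number $\iota(G)$ is even, so either of $\iota(G)$ and $\iota(G)-1$ determines it.

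*Routing.* Orient the edges of $G$ arbitrarily. Put $\sigma=\lceil n^{1/(d-1)}\rceil$, and place the vertices at distinct points of $\{1,\dots,\sigma\}^{d-1}\times\{0\}$. Give each edge a positive integer height of size $O(\sigma)$ as follows.

- For $d=2$, use distinct heights.
- For $d=3$, require different heights for two edges if their tails have the same second coordinate or their heads have the same first coordinate. A greedy choice needs at most $8\sigma$ heights.

Route each edge in $\mathbb Z^d$ from its tail up to its height, then along the first axis, then along the second axis if $d=3$, and finally down to its head. A route has $O(\sigma)$ steps. A lattice point lies on at most four vertical segments and two horizontal ones, hence on at most six routes.

*The links.* Create an arc $v^-\to v^+$ for each vertex $v$. For each edge $(u,v)$, create a directed path from $u^+$ to $v^-$ with one new node for each interior lattice point of its route. Use two nodes at one of these points if necessary, so that the path has an even number $2t_{uv}$ of arcs.

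Each lattice point $\mathbf x$ now carries at most 12 nodes. Give them distinct positions among $12\mathbf x+j\mathbf e_1$, $0\le j\le11$.

Turn each arc into a link. Its transmitter is at its tail, and its receiver is at its head shifted by $\mu\mathbf e_1$, for a rational constant $\mu\in(0,1/2]$ chosen below. All lengths lie in $[1/2,24]$, and each position holds at most four transmitters. We have $K=O(n\sigma)=O(N^{d/(d-1)})$ and $\Delta=O(\sigma)=O(K)$. Set $\eta_k=1$ and $p_k^{\max}=2\gamma\ell_k^4$.

Say that two links *conflict* if the head of one is the tail of the other. The conflict graph is $G$ with each edge $(u,v)$ subdivided $2t_{uv}$ times. Subdividing an edge twice raises the independence number by exactly one [20]. So the largest conflict-free set has size $\iota(G)+\sum t_{uv}$.

*The supportable sets are the conflict-free sets.* Let a conflict-free set transmit at full power. For distinct links $j,k$ in it, the tail of $j$ and the head of $k$ differ by some $\mathbf z\in\mathbb Z^d\setminus\{\mathbf 0\}$, and $\|\mathbf s_j-\mathbf r_k\|\ge\|\mathbf z\|/2$. Thus

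$$
I_k\le8\gamma\,48^4\sum_{\mathbf z\ne\mathbf 0}\|\mathbf z\|^{-4}.
$$

The series converges because $d<4$. Choose a rational $\gamma$ that makes the right side at most 1. Then every SINR is $2\gamma/(1+I_k)\ge\gamma$.

Next choose $\mu$ with $16\mu^4<\gamma$. Suppose that the tail of $j$ is the head of $k$ and that $j$ is supported. Then $p_j\ge\gamma/16$, so $I_k\ge\gamma/(16\mu^4)>1$, and $k$ cannot be supported.

Therefore $M=\iota(G)+\sum t_{uv}$, and either of $M$ and $M-1$ decides the formula. A running time $2^{O(K^c)}$ with $c<1-1/d$ would decide it in time $2^{O(N^{cd/(d-1)})}$, contrary to SH. ∎

## Appendix E
## Proof of Theorem 5

*A partition instance.* The standard reductions through 3-SAT and Subset Sum [21] turn the formula into positive integers $b_1,\dots,b_r$, with $r=O(N)$ and $O(r)$ bits each. Some signed sum of these integers vanishes if and only if the formula is satisfiable.

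Put $B=1+\sum b_i$, $a_i=B+b_i$, and $a_{r+i}=B$ for $1\le i\le r$. Let $n=2r$. A vanishing signed sum of the $a_i$ gives one of the $b_i$, since $\sum b_i<B$. Conversely, signs $\sigma_i$ for the $b_i$ extend by $\sigma_{r+i}=-\sigma_i$. So the two instances are equivalent, and all $a_i$ are within a factor of 2 of one another.

*The network.* Put $D=\lceil16\gamma(n+2)\rceil$ and $H=2nD$. For $1\le i\le n$, create a pair of links $i^\pm$ with common receiver $(iD,0)$ and transmitters $(iD,\pm1)$. Add two *monitor* links with receivers $(0,\pm H)$ and transmitters $(0,\pm(H+1))$. Then $K=2n+2$ and $\Delta=O(n^2)$. All direct gains are 1, and every cross gain outside a pair is at most $D^{-4}$.

Let $X_i=(iD)^2+(H-1)^2$ and $Y_i=(iD)^2+(H+1)^2$. A link of pair $i$ has gain $X_i^{-2}$ to the monitor on its own side of the axis and $Y_i^{-2}$ to the other monitor. The difference is

$$
w_i=X_i^{-2}-Y_i^{-2}=4H\big(X_i^{-1}Y_i^{-2}+X_i^{-2}Y_i^{-1}\big).
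$$

Since $iD\le H-1$, each of $X_i$ and $Y_i$ varies with $i$ by a factor of at most 2. Hence $w_i$ varies by a factor of at most 8. Give both links of pair $i$ the budget $\pi_i=a_i/w_i$, and give both monitors the budget $\pi_0=\max_{i\ge1}\pi_i$. Then $\pi_i\ge\pi_0/16$ for all $i$.

Define a nonnegative matrix $\mathbf G$, indexed by $0,\dots,n$, as follows. For distinct $i,j\ge1$:

- $G_{ij}$ is the gain from either transmitter of pair $j$ to receiver $i$, and $G_{ii}=0$;
- $G_{i0}$ is twice the gain from either monitor's transmitter to receiver $i$;
- $G_{0j}=(X_j^{-2}+Y_j^{-2})/2$, and $G_{00}=(2H+1)^{-4}$.

Mirror symmetry makes these entries well defined. Let the noise power of pair $i$, or of both monitors when $i=0$, be

$$
\eta_i=\pi_i/\gamma-(\mathbf G\boldsymbol\pi)_i. \tag{5}
$$

This is positive, because $(\mathbf G\boldsymbol\pi)_i\le(n+2)\pi_0D^{-4}<\pi_0/(16\gamma)$. All data are rationals of length polynomial in $K$.

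*Equivalence.* The two links of a pair have equal gains to their common receiver. Since $\gamma\ge1$ and the noise is positive, they cannot both be supported. Hence $M\le n+2$, and equality requires both monitors and one link $i^{\sigma_i}$ from each pair.

Suppose that such a set transmits at full power. The interference at receiver $i\ge1$ is then $(\mathbf G\boldsymbol\pi)_i$, and at the two monitors it is

$$
(\mathbf G\boldsymbol\pi)_0\pm\tfrac12\sum_i\sigma_iw_i\pi_i=(\mathbf G\boldsymbol\pi)_0\pm\tfrac12\sum_i\sigma_ia_i .
$$

By (5), full power is feasible if and only if $\sum_i\sigma_ia_i=0$.

It remains to rule out lower powers. Suppose that the set is feasible with powers $p_1,\dots,p_n$, and let $p_0$ be the average power of the two monitors. Averaging their two constraints and keeping the others gives $\mathbf p\ge\gamma(\boldsymbol\eta+\mathbf G\mathbf p)$. Let $i$ attain $\theta=\min_{0\le j\le n}p_j/\pi_j$. Then (5) gives

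$$
\theta\pi_i=p_i\ge\gamma\eta_i+\theta\gamma(\mathbf G\boldsymbol\pi)_i=\theta\pi_i+(1-\theta)\gamma\eta_i .
$$

So $\theta\ge1$, and every link, including each monitor, transmits at its budget.

Therefore $M=n+2=K/2+1$ if and only if some signed sum of the $a_i$ vanishes. Since $K=O(N)$, the consequence under SH follows. ∎
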